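# SUPPORT MESSAGES CAN REVEAL JOINTLY SPARSE SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we ask what a sensor discloses when it runs Distributed iterative Thresholding (DiT), in which nodes exchange only support estimates. We show that, for small thresholds, the rounds at which entries leave the support encode the measurements. Suppose that an observer knows the $m\times n$ sensing matrix, with $n\ge 2m+1$. Suppose also that the step size is suitably bounded, the hard threshold dominates the soft one, and some node within two hops always reports an empty support. Then, for almost every matrix, $m+1$ removals determine the measurements, up to a global sign and an error linear in the thresholds. For Gaussian matrices with $n\gtrsim m\log^2 n$, noiseless signals without weak entries, moderate network degree and inverse-polynomial thresholds, no such node is needed, and with high probability the signal is recovered in polynomial time. If the matrix is secret, in this same regime the same messages disclose at most the support and the $L^1$- and $L^2$-norms of the signal, up to $O(1/n)$ in total variation.

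***Index Terms***— Compressed sensing, joint sparsity, iterative thresholding, privacy, phase retrieval.

## 1. INTRODUCTION

In the Joint Sparsity Model 2 (JSM-2) of Compressed Sensing [1], the sensors of a network acquire different signals with a common support. They can therefore cooperate by exchanging support estimates alone, as in the greedy schemes of [2, 3] and in the DiT algorithm of Fosson, Matamoros, Antón-Haro and Magli [4]. One motivation given in [4], and again in [5], is that local measurements then stay private. This argument is informal, and, to our knowledge, the information carried by the messages has not been analyzed.

A single support is known to carry some information. Hoefler *et al.* [6] reconstruct images experimentally from the positions of sparse activations. Moreover, the first DiT message is an instance of one-bit phase retrieval. For that problem, Chen and Yuan [7] prove that $n$ bits determine a vector in a fixed annulus of $\mathbb R^m$ with optimal worst-case error $m/n$, up to logarithms. On the side of secrecy, Bianchi *et al.* [8] show that measurements taken with a secret one-time Gaussian matrix reveal only the signal energy. This does not cover DiT, whose messages also depend on the matrix itself.

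In this paper, we exploit the *timing* of the messages. With a known matrix, and under the hypotheses of Theorems 1 and 2, timing removes the $m/n$ error floor: in fixed dimensions, the error vanishes with the thresholds. Theorem 1 holds for every signal and almost every matrix with $n\ge2m+1$, but needs a nearby node with an empty support. Theorem 2 drops that requirement and gives a polynomial-time decoder, for Gaussian matrices and signals without weak entries. The nodes of [4, 5] do not exchange their matrices, and Theorem 3 shows how much this matters: with a secret matrix, the messages used in Theorem 2 disclose essentially no more than the support and two norms.

We borrow several tools. Our limit path is of the piecewise linear type studied in [9], and the genericity argument is in the spirit of [10]. The decoder adapts alternating minimization [11] and the null-vector initialization of [12]. The Gaussian analysis applies the leave-one-out method [13] to the dual functional of [14].

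### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $[n]=\{1,\dots,n\}$, and $\operatorname{dist}(a,b)=\min\{\|a-b\|,\|a+b\|\}$. The columns of $A$ are $a_i$, and $a_{\max}=\max_i\|a_i\|$. For $S\subseteq[n]$, $D_S$ is the coordinate projector, and
$$A_S=AD_S,\quad G_S=A_SA_S^T,\quad A_S^+=A_S^TG_S^{-1},\quad \Pi_S=D_S-A_S^+A_S .$$
Thus $\Pi_S$ is the orthogonal projector onto the vectors of $\ker A$ supported in $S$. Unless otherwise stated, $c,C>0$ are absolute constants that may change from line to line.

## 2. SIGNAL MODEL

The network is undirected, and each neighborhood $\mathcal N_v$ has $d\ge2$ elements, including $v$. We focus on one node $v$ and drop its index. It holds $y=Ax+\eta\in\mathbb R^m$, where $x\in\mathbb R^n$ has support $\Omega$ of size $k$. Starting from $\hat x(0)=0$, DiT [4] computes
$$z(t)=\hat x(t)+\tau A^T(y-A\hat x(t)),\qquad
\hat x_i(t+1)=\begin{cases}z_i(t)-\lambda\operatorname{sgn}z_i(t)&\text{if }|z_i(t)|>h_i(t),\\0&\text{otherwise.}\end{cases}$$
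The threshold is $h_i(t)=\lambda+\theta\sqrt{1-\pi_i(t)}$, where $\lambda>0$ and $\theta=\sqrt{2\mu}\ge0$. Here $\pi_i(0)=1$ and, for $t\ge1$,
$$\pi_i(t)=\frac1{d^2}\sum_{v'\in\mathcal N_v}\sum_{v''\in\mathcal N_{v'}}\mathbb 1\{\hat x_{v'',i}(t)\ne0\}.$$
We put $\varepsilon=\lambda+\theta$, so that $\lambda\le h_i(t)\le\varepsilon$.

We call a node *silent* if its estimate is always zero. This happens when its own data satisfy $\|\tau A^Ty\|_\infty\le\lambda$, for instance because its signal is very weak. A curious neighbor can also become silent by running the protocol on zero measurements. The weights in $\pi$ give two facts for $t\ge1$:

- **(P1)** If $\hat x_i(t)=0$, then $h_i(t)\ge\lambda+\theta/\sqrt d$.
- **(P2)** If a node within two hops of $v$ is silent, then $h_i(t)\ge\lambda+\theta/d$ for all $i$.

We assume that the step size satisfies
$$\tau\|A\|^2\le1,\qquad \tau a_{\max}^2\le 1/(2\sqrt d).\tag{1}$$

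The observer knows $\lambda$ and $\mu$ and sees the supports of the vectors $\hat x(t)$, as every neighbor does. In Section 3 it also knows $A$, as happens when $A$ is generated from a public seed. Since $y$ and $-y$ produce the same messages, the global sign cannot be recovered.

## 3. RECOVERY FROM SUPPORT MESSAGES

For small $\varepsilon$, DiT quickly approaches $A^+y$ and then slowly loses entries. We describe the slow stage by a *removal path*.

Let $\sigma=\operatorname{sgn}(A^+y)$, $S_1=[n]$ and $s_0=0$. Write $G_j=G_{S_j}$ and $\Pi_j=\Pi_{S_j}$, and set
$$\nu_j=G_j^{-1}A_{S_j}\sigma,\qquad w^j(s)=G_j^{-1}y+s\nu_j,$$
$$\xi^j(s)=D_{S_j}(A^Tw^j(s)-s\sigma)=A_{S_j}^+y-s\Pi_j\sigma .$$
Let $s_j$ be the first time after $s_{j-1}$ at which an entry $i_j\in S_j$ of $\xi^j$ vanishes, and put $S_{j+1}=S_j\setminus\{i_j\}$.

The vector $w^j(s)$ is the unique solution of $A_{S_j}(A^Tw-s\sigma)=y$. Hence consecutive pieces agree at $s_j$ and form continuous paths $w(s)$ and $\xi(s)$. Each removal gives one equation:
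$$\langle u_j,y\rangle=s_j\langle p_j,\sigma\rangle,\qquad u_j=G_j^{-1}a_{i_j},\quad p_j=\Pi_je_{i_j}.\tag{2}$$
The vectors $u_j$ and $p_j$ depend only on $A$ and on the order of the removals. The unknowns are $y$ and the signs $\sigma$, which are never transmitted.

### 3.1. Algorithms

After discarding an initial transient, the observer records the rounds $t_j$ at which the support shrinks, and an index $i_j$ removed at each of them. It uses $\lambda t_j$ as an estimate of $s_j$. Our first decoder returns the vector $y'$ attaining
$$\min_{y'\in\mathbb R^m,\ \sigma'\in\{\pm1\}^n}\ \sum_{j=1}^{m+1}\big(\langle u_j,y'\rangle-\lambda t_j\langle p_j,\sigma'\rangle\big)^2.\tag{3}$$
The second avoids the search over signs. It uses small absolute constants $0<\beta<\alpha$.

**Algorithm 1** Decoding from removal times

1. Set $J=\lfloor\alpha n\rfloor$, $S=S_{J+1}$, $W=\{i_{J+1},\dots,i_{2J}\}$ and $Z=\{i_1,\dots,i_{\lfloor\beta n\rfloor}\}$.
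2. Set $\widehat M=\lambda t_JD_S+\lambda\sum_{j=J+1}^{2J}(t_j-t_{j-1})\Pi_j$.
3. Find a unit vector $u$ minimizing $\|A_Z^Tu\|$, and set $\sigma'=\operatorname{sgn}(A^Tu)$.
4. Repeat $\lceil\log_2n\rceil+1$ times: $w'\leftarrow G_W^{-1}A_W\widehat M\sigma'$, then $\sigma'\leftarrow\operatorname{sgn}(A^Tw')$.
5. Return $\tilde y=A_S(A^Tw'-\lambda t_J\sigma')$.

### 3.2. Identifiability

**Theorem 1.** *Let $n\ge2m+1$, and fix $x$ and $\eta$, not both zero. For Lebesgue-almost every $A$ and every $\tau>0$ satisfying (1), there is $C_1=C_1(A,y,\tau,d)$ with the following property. Suppose that a node within two hops of $v$ is silent, that $C_1\lambda\le\sqrt\mu\le1/C_1$, and that DiT runs for at least $C_1/\lambda$ rounds. Then decoder (3), applied after discarding $\lceil\lambda^{-1/2}\rceil$ rounds, returns $\tilde y$ with*
$$\operatorname{dist}(\tilde y,y)\le C_1\sqrt\mu .$$

For decoding from the removal path, the condition on $n$ is within one of optimal. Indeed, a generic path has $n-m$ removal times, which are locally linear in $y$. They cannot determine $y$ if $n\le2m-1$.

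*Proof.* We first show that DiT follows the path. Let $\ell=\|A^+y\|$ and $Z_j=\{i:\xi_i(s_j)=0\}$. For an integer $K\ge\max\{n,d,100\}$, call the first $N$ removals *$K$-regular* if, for all $j\le N$:

- **(R1)** $\tau G_j\succeq I/K$;
- **(R2)** $|\xi_i(s_{j-1})|\ge\ell/K$ for $i\in S_j$, and $|\xi_i(s_N)|\ge\ell/K$ for $i\notin Z_N$;
- **(R3)** $|(\Pi_j\sigma)_i|\ge1/K$ for $i\in S_j\cap Z_j$.

Thus several entries may vanish together only at $s_N$, and any of them may serve as $i_N$. Define
$$\Phi=\max_{j\le N,\ i\in Z_j}|a_i^T\nu_j|+a_{\max}\max_{2\le j\le N}\|\nu_j-\nu_{j-1}\|.$$

**Lemma 1.** *Assume (1), $K$-regularity and $\varepsilon\le\ell K^{-20}$. Assume also that either (a) a node within two hops is silent and $\theta\ge K^4\lambda$, or (b) $\Phi\le1/4$. Then there are rounds $K^2=t_0<t_1<\dots<t_N$ such that, for $j\le N$,*
$$\operatorname{sgn}\hat x(t)=D_{S_j}\sigma\quad(t_{j-1}\le t<t_j),\qquad|\lambda t_j-s_j|\le K^5\varepsilon .$$
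*At round $t_j$, the support changes only by losing a nonempty subset of $S_j\cap Z_j$.*

*Proof.* By rescaling, take $\tau=\ell=1$. Then $\|A\|\le1$, $a_{\max}^2\le2/5$, $\|A_{S_j}^+\|\le\sqrt K$, $\|\nu_j\|\le K$ and $\Phi\le3K$. Put $r(t)=y-A\hat x(t)$ and $f_j(t)=r(t)-\lambda\nu_j$.

Thresholding moves each entry by at most $\varepsilon$. Therefore
$$\|\hat x(t_0)-\xi(0)\|\le(1-1/K)^{t_0}+t_0\sqrt n\,\varepsilon\le K^{-6},$$
and $\operatorname{sgn}\hat x(t_0)=\sigma$. From then on, as long as the only changes of sign pattern are removals and the current support is $S_j$,
$$\hat x(t)=D_{S_j}\Big(A^T\sum_{t'<t}r(t')-\lambda t\sigma+b\Big),$$
for a fixed vector $b$ with $\|b\|\le2t_0\sqrt n\,\varepsilon$. Splitting $D_{S_j}=\Pi_j+A_{S_j}^+A_{S_j}$ gives $\hat x(t)=\xi^j(\lambda t)-A_{S_j}^+r(t)+\Pi_jb$, so
$$\|\hat x(t)-\xi^j(\lambda t)\|\le\sqrt K\,\|f_j(t)\|+K^3\varepsilon/2.\tag{4}$$
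While the pattern is unchanged, we also have $f_j(t+1)=(I-G_j)f_j(t)$.

We argue by induction on $j$. Assume the conclusions up to round $t_{j-1}$, together with $\|f_j(t_{j-1})\|\le K^{-5}$ and, if $j\ge2$,
$$\|f_j(t_{j-1})\|\le\lambda/8+\lambda\|\nu_j-\nu_{j-1}\|+a_{\max}\big(\theta+\lambda(\Phi+9/8)\big).\tag{5}$$
This holds for $j=1$. Consider the rounds $t\ge t_{j-1}$ that precede the next change of pattern and satisfy $\lambda t\le s_j+K^5\varepsilon$. By (4), $\|z(t)-\xi^j(\lambda t)\|\le K^{-4}$. There are three kinds of entries.

*Removed entries.* For $i\notin S_j$, (1) and (5) give
$$|z_i(t)|=|a_i^Tr(t)|\le\lambda(1.4\,\Phi+0.6)+\theta/(2\sqrt d).$$
In both cases (a) and (b), this is at most $\lambda+\theta/\sqrt d$. By (P1), the entry stays zero.

*Surviving entries.* For $i\in S_j\setminus Z_j$, (R2) and linearity give $\sigma_i\xi_i^j\ge1/K$ on $[s_{j-1},s_j]$. The speed of $\xi^j$ is at most $\sqrt n$. Hence $\sigma_iz_i(t)>\varepsilon$, and the entry keeps its sign.

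*Vanishing entries.* Let $i\in S_j\cap Z_j$. The previous argument applies until $\lambda t$ passes the midpoint of $[s_{j-1},s_j]$, an interval of length at least $K^{-3/2}$. After the midpoint,
$$\|f_j(t)\|\le K^{-5}e^{-1/(K^3\lambda)}\le\lambda/8 .$$
Consequently $|a_i^Tr(t)|\le\lambda(\Phi+1/8)\le h_i(t)$, where case (a) uses (P2). So the entry can become zero, but cannot jump to the opposite sign.

After the midpoint, the right side of (4) is at most $K^3\varepsilon$. By (R3), a vanishing entry cannot keep its sign once $\lambda t>s_j+K^4\varepsilon$. Some $i\in S_j\cap Z_j$ is therefore removed, at a round $t_j$, and
$$|\hat x_i(t_j-1)|\le\theta+\lambda(\Phi+9/8)\le4K\varepsilon .$$
By (4) and (R3), $|\lambda t_j-s_j|\le K^5\varepsilon$. If $j<N$, then $i=i_j$ and
$$f_{j+1}(t_j)=(I-G_{j+1})\big(f_j(t_j-1)+\lambda(\nu_j-\nu_{j+1})\big)+a_i\hat x_i(t_j-1).$$
This gives (5) for $j+1$, and the right side of (5) is below $K^{-5}$. □

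Next, we show that the equations (2) are generically unambiguous.

**Lemma 2.** *Under the assumptions of Theorem 1, almost every $A$ satisfies the following for all $S\subseteq[n]$ and $\sigma,\sigma'\in\{\pm1\}^n$.*

1. *If $|S|\ge m+1$ and $i\in S$, then $(A_S^+y)_i\neq0$ and $(\Pi_S\sigma)_i\ne0$.*
2. *If $|S|\ge m+2$, the ratios $(A_S^+y)_i/(\Pi_S\sigma)_i$, $i\in S$, are distinct.*
3. *For any distinct $i_1,\dots,i_{m+1}$, the matrix $U$ with rows $u_j^T$ has rank $m$. If $\sigma'\ne\pm\sigma$, its range does not contain the vector with entries $\langle u_j,y\rangle\langle p_j,\sigma'\rangle/\langle p_j,\sigma\rangle$.*

*Proof.* These are finitely many conditions of the form "a rational function of $A$ is nonzero". It suffices to show that none of these functions vanishes identically.

Let $Z$ be the set of one, two or $m+1$ indices involved, and let $L=S\setminus Z$, with $S=[n]$ in part 3. Then $|L|\ge m$. Fix the columns outside $Z$ generically, put $G=G_L$, and set $a_i=\delta G^{1/2}b_i$ for $i\in Z$. Let $\delta\to0$. For $L\subseteq S'\subseteq S$ and $i\in S'\cap Z$,
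$$G_{S'}=G+O(\delta^2),\qquad(\Pi_{S'}\sigma)_i=\sigma_i-\delta\langle b_i,G^{-1/2}A_L\sigma\rangle+O(\delta^2).$$
The leading coefficient of $(A_{S'}^+y)_i$ is $\langle b_i,g\rangle$, where $g$ has one of two forms. If $\eta\neq0$ or $\Omega\not\subseteq Z$, it is the fixed nonzero vector $G^{-1/2}(A_{Z^c}x+\eta)$. Otherwise $g=\sum_{i\in Z}x_ib_i$, with some $x_i\neq0$. In both cases, neither $\langle b_i,g\rangle$ nor $\langle\sigma_ib_i-\sigma_lb_l,g\rangle$ vanishes identically. This proves parts 1 and 2.

For part 3, take $b_{i_j}=Rb^0_j$ with $R$ invertible, $b_j^0=e_j$ for $j\le m$, and $b^0_{m+1}=-\gamma$ for a generic $\gamma\in\mathbb R^m$. Then $U$ has rank $m$ for small $\delta\neq0$, and its limiting left null vector is $\kappa=(\gamma,1)$. In its second form, $g=Rg_0$ with $g_0\ne0$. Append the vector in the statement to $U$ and consider the determinant. Put $\rho_j=\sigma_{i_j}\sigma'_{i_j}$.

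Suppose that the $\rho_j$ are not all equal. The leading coefficient of the determinant is a nonzero multiple of $\langle\psi,R^Tg\rangle$, where $\psi=\sum_j\kappa_j\rho_jb_j^0\ne0$. For either form of $g$, the vector $R^Tg$ ranges over an open set. So this coefficient is nonzero for some $R$.

Otherwise, we may assume that all $\rho_j=1$. Then $q=G^{-1/2}A_L(\sigma-\sigma')\ne0$. After subtracting $Uy$ from the last column, the leading coefficient is a nonzero multiple of
$$\langle R^Tq,HR^Tg\rangle,\qquad H=\sum_j\kappa_j\sigma_{i_j}b_j^0(b_j^0)^T\ne0 .$$
If $g$ is fixed, the pair $(R^Tq,R^Tg)$ ranges over all independent pairs, or over all nonzero parallel pairs with a fixed ratio. A nonzero symmetric form cannot vanish on either family. If $g=Rg_0$, choose $R$ with $HR^TRg_0\ne0$. Replacing $R$ by $QR$, with $Q$ orthogonal, preserves this vector, while the vectors $R^TQ^Tq$ span $\mathbb R^m$. □

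We now conclude the proof of Theorem 1, with $N=m+1$. For almost every $A$, any $m$ columns are independent and Lemma 2 holds. We have $|S_j|\ge m+1$ for $j\le N$, and $|S_j|\ge m+2$ for $j<N$. Since $\langle\sigma,\Pi_j\sigma\rangle>0$, some entry moves toward zero, so each $s_j$ is finite. Parts 1 and 2 then give $K$-regularity for some $K$.

For large $C_1$, Lemma 1(a) applies and $t_0\le\lceil\lambda^{-1/2}\rceil<t_1$. With $s_j$ in place of $\lambda t_j$, equation (2) and part 3 show that the objective in (3) vanishes exactly at $\pm(y,\sigma)$. For every other sign vector, its minimum over $y'$ is positive. There are finitely many sign vectors and finitely many choices of $i_N$. Hence, for small $\varepsilon$, the minimizer still has $\sigma'=\pm\sigma$. It is then linear in the numbers $\lambda t_j=s_j+O(\varepsilon)$, which proves the bound. □

### 3.3. Polynomial-time recovery

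We now remove the silent node. Let $x\neq0$ and $x_{\min}=\min_{i\in\Omega}|x_i|$.

**Theorem 2.** *There is an absolute constant $C_0$ such that the following holds. Let $A$ have independent standard Gaussian entries, $\tau=\|A\|^{-2}$, $\eta=0$, and*
$$C_0\frac{\|x\|^2}{x_{\min}^2}\log n\le m\le\frac{n}{C_0\max\{\log^2n,\sqrt d\}},\qquad\varepsilon\le n^{-C_0}\|x\|.\tag{6}$$
*With probability at least $1-C/n$, whatever the data of the other nodes, Algorithm 1, applied after discarding $n^{12}$ rounds, returns $\tilde y$ with $\operatorname{dist}(\tilde y,y)\le Cn^{32}\varepsilon$. It uses only the first $\|x\|/\lambda$ rounds. From $\tilde y$, one computes in polynomial time a vector $\tilde x$ with $\operatorname{dist}(\tilde x,x)\le Cn^{32}\varepsilon$.*

The exponents are not optimized. Any ratio $\theta/\lambda$ is allowed, including plain soft thresholding ($\mu=0$). For entries of comparable size, the lower bound on $m$ is the usual $m\gtrsim k\log n$.

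*Proof.* We use three standard facts [15]. Put $\Delta=C\sqrt{m/n}$. With probability at least $1-Ce^{-m}$:

- **(G1)** $\|AA^T/n-I\|\le\Delta$.
- **(G2)** $\|A_S\|^2\le C\big(m+|S|\log(en/|S|)\big)$ for every nonempty $S$.
- **(G3)** For every intersection of at most four affine half-spaces, the fraction of columns in it is within $\Delta$ of its Gaussian measure.

The first two follow from Gaussian singular value bounds, with a union bound for (G2). The third is the uniform law of large numbers for a class of VC dimension $O(m)$. Put $\omega=\|y\|/n$. We first analyze the decoder.

**Lemma 3.** *For every sufficiently small $\alpha$, there are $\beta$ and $C_\alpha$ with the following property. Assume (G1)–(G3) and $n\ge C_\alpha m$. Let the first $2J$ removals be $K$-regular for some $K$, and suppose that Algorithm 1 receives their indices, with $|\lambda t_j-s_j|\le\delta\le\omega/n^2$. Then $\operatorname{dist}(\tilde y,y)\le C_\alpha n^2\delta$.*

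*Proof.* By (G1) and (G2), $G_j\succeq nI/2$ for $j\le2J$. Hence $\|\nu_j\|\le2$. Also $\omega/2\le\|w(0)\|\le2\omega$.

Let $\gamma\in\{\beta,\alpha,2\alpha\}$ and $j\le\min\{\gamma n,2J\}$. At $s=\min\{s_j,\omega\}$ we have $\|w(s)\|\le4\omega$, and every $i$ with $|a_i^Tw(s)|<s$ has been removed. By (G3), $cs/\omega\le\gamma+\Delta\le2\gamma$. Thus
$$s_j\le C\gamma\omega<\omega.\tag{7}$$
The path vanishes at $s_j$ on $T=\{i_1,\dots,i_j\}$, and $\|D_T\Pi_l\sigma\|\le\sqrt j+2\|A_T\|$ for $l\le j$. Integrating over $[0,s_j]$,
$$\|A_T^Tw(0)\|\le Cs_j\sqrt{\gamma n\log(1/\gamma)}.\tag{8}$$
On the other hand, for any set $T$ of $\lfloor\gamma n\rfloor$ columns and any orthonormal $e,e'$,
$$\|A_T^Te\|\ge c\gamma^{3/2}\sqrt n,\qquad\|A_T^Te\|+\|A_T^Te'\|\ge c\gamma\sqrt n.\tag{9}$$
Indeed, by (G3), at most half of these columns lie in the slab $|a^Te|\le c\gamma$. The same is true of the box $|a^Te|,|a^Te'|\le c\sqrt\gamma$. Taking $\gamma=\alpha$ in (8) and (9) gives $s_J\ge\omega/C_\alpha$ and $\|G_W^{-1}A_W\|\le C_\alpha/\sqrt n$.

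*Initialization.* Let $e=w(0)/\|w(0)\|$. By (7) and (8),
$$\|A_Z^Tu\|\le\|A_Z^Te\|\le C\beta^{3/2}\sqrt{n\log(1/\beta)}.$$
Replacing $y$ by $-y$ if necessary, write $u=e\cos\varphi+e'\sin\varphi$ with $0\le\varphi\le\pi/2$. The second bound in (9) gives $\sin\varphi\le C\sqrt{\beta\log(1/\beta)}$. By (G3), at most $(\varphi/\pi+2\Delta)n$ initial signs are wrong. This is at most $\beta'n$, where $\beta'$ can be made as small as we wish.

*Iteration.* Let $M$ be $\widehat M$ with $s_j$ in place of $\lambda t_j$. Then $\|M\|\le s_{2J}\le\omega$ and $\|\widehat M-M\|\le n\delta$. Since $D_W\xi(s_{2J})=0$, we have $A_W^Tw(s_J)=D_WM\sigma$. If $E$ is the set of wrong signs in $S$, it follows that
$$\|w'-w(s_J)\|\le C_\alpha\big(\omega\sqrt{|E|/n}+n\delta\big).\tag{10}$$
Every $i\in S$ satisfies $\sigma_ia_i^Tw(s_J)\ge s_J$. So the next error set $E'$ obeys $s_J\sqrt{|E'|}\le\|A_{E'}\|\,\|w'-w(s_J)\|$, and
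$$\sqrt{|E'|}\le C_\alpha\frac{\|A_{E'}\|}{\sqrt n}\big(\sqrt{|E|}+1\big).$$
If $|E|\le\beta'n$, the bound $\|A_{E'}\|\le2\sqrt n$ first gives $|E'|\le C_\alpha\beta'n$. For $\beta'$ and $m/n$ small, (G2) then improves the inequality to $\sqrt{|E'|}\le(\sqrt{|E|}+1)/4$. Hence $|E'|\le|E|/4$, and the last pass starts with no errors in $S$. The lemma follows from (10) and the identity $y=A_S(A^Tw(s_J)-s_J\sigma)$. □

It remains to verify the hypotheses of Lemma 1(b).

**Lemma 4.** *Assume (6), and let $\alpha$ be sufficiently small. With probability at least $1-C/n$, the first $N=2\lfloor\alpha n\rfloor$ removals are $n^6$-regular and $\Phi\le1/4$. Moreover, $\operatorname{sgn}\xi_i(s)=\operatorname{sgn}x_i$ for $i\in\Omega$ and $s\le s_N$.*

*Proof.* We work on (G1)–(G3) and on the event $\|y\|\ge\sqrt m\|x\|/2$, which fails with probability at most $e^{-cm}$. By (6), $k\log n\le m$, so $a_{\max}^2$ and $\|A_\Omega\|^2$ are at most $Cm$. Let $\sigma^*=\operatorname{sgn}x$ and $\bar s=c_0\omega$, with $c_0$ a small constant. For $0\le s\le2\bar s$, define the convex function
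$$\Psi_s(w)=\frac12\sum_{i\notin\Omega}(|a_i^Tw|-s)_+^2+\frac12\|A_\Omega^Tw-s\sigma^*\|^2-y^Tw .$$
Let $\bar w(s)$ be its minimizer. Let $\bar w^i(s)$ and $\bar w^{il}(s)$ be the minimizers after deleting one or two terms of the sum. An index is *active* if it lies in $\Omega$, or if its term is present and $|a_i^Tw|>s$.

*Step 1: deterministic bounds.* On the ball $\|w-y/n\|\le\omega/2$, (G3) shows that at most $Cc_0n$ indices are inactive or in $\Omega$. By (G1) and (G2), the sum alone is $(n/2)$-strongly convex there, even after the deletions. The gradient at $y/n$ has norm at most $(\Delta+4c_0+Cm/n)n\omega$, and the gradient is $2n$-Lipschitz in $s$. So all these minimizers are unique, lie within $\omega/4$ of $y/n$, and are $4$-Lipschitz in $s$. They are piecewise linear, with slope $\nu=G_S^{-1}A_S\sigma'$, where $S$ is the active set and $\sigma'$ its signs (equal to $\sigma^*$ on $\Omega$).

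We claim that the component $\nu^\perp$ of the slope orthogonal to the minimizer $w$ satisfies
$$\|\nu^\perp\|\le C\sqrt\Delta.\tag{11}$$
Let $\mathcal H$ be a half-space or a slab, and $e'$ a unit vector. Integrate (G3) over the sets $\mathcal H\cap\{\pm a^Te'>r\}$, for $0\le r\le\Delta^{-1/2}$. At most $C\Delta n$ columns have $|a^Te'|>\Delta^{-1/2}$, and Cauchy–Schwarz bounds their contribution. This yields
$$\Big\|\frac1n\sum_{l:\,a_l\in\mathcal H}a_l-\mathbb E\big[a\,\mathbb 1\{a\in\mathcal H\}\big]\Big\|\le C\sqrt\Delta .$$

Put $e=w/\|w\|$. Apart from errors $O(m)$ due to $\Omega$ and the deleted columns, $A_S\sigma'$ is a difference of two half-space sums. Likewise, $AA^Te-G_Se=\sum_{l\notin S}a_l(a_l^Te)$ is an integral of differences of slab sums, over an interval of length $s/\|w\|\le1$. All these sets have normal $e$, so the expectations are multiples of $e$. Therefore
$$A_S\sigma'=n\kappa_1e+O(n\sqrt\Delta),\qquad G_Se=n\kappa_2e+O(n\sqrt\Delta),$$
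with $|\kappa_1|\le1$ and $\kappa_2\ge1/3$. Thus $\nu=(\kappa_1/\kappa_2)e+O(\sqrt\Delta)$, which proves (11).

*Step 2: three events.* Take a grid of mesh $\omega n^{-7}$ in $[0,2\bar s)$, starting at $0$. Call $i\notin\Omega$ *critical* at $s$ if $\big||a_i^T\bar w(s)|-s\big|\le\zeta:=\omega n^{-5}$. With probability at least $1-C/n$:

- **(A)** For $i\notin\Omega$, at every grid point with $|a_i^T\bar w^i(s)|\le2\bar s$, the right slope $\nu$ of $\bar w^i$ satisfies $|a_i^T\nu|\le1/8$.
- **(B)** No index is critical at $0$, and no two indices are critical at the same $s$.
- **(C)** $\sigma_i^*a_i^T\bar w(s)\ge2\omega$ for all $i\in\Omega$ and $s\le2\bar s$.

In each argument we condition on the data that remain after a deletion. The conclusions of Step 1 for the reduced minimizer depend only on those data.

For (A), $a_i$ is independent of $\bar w^i$. By (6), the bound (11) is an arbitrarily small multiple of $1/\sqrt{\log n}$. A union bound gives $|a_i^T\nu^\perp|\le1/16$ for all $i$ and all grid points. The parallel component contributes at most $Cc_0\le1/16$.

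For (B), suppose that $i$ and $l$ are critical at $s$. Strong convexity gives $\|\bar w(s)-\bar w^{il}(s)\|\le4a_{\max}\zeta/n$. At the nearest grid point $s'$, both $|a_i^T\bar w^{il}(s')|$ and $|a_l^T\bar w^{il}(s')|$ are then within $3\zeta$ of $s'$. By independence, this has probability $O(n^{-10})$, and there are $O(n^9)$ triples $(i,l,s')$. The same argument with one deletion handles $s=0$.

For (C), put $q=e_i-x_ix/\|x\|^2$ and $\Gamma=\sqrt m\,|x_i|/\|x\|\ge\sqrt{C_0\log n}$. Then $a_i=x_iy/\|x\|^2+Aq$, and the first term contributes at least $\Gamma\omega/3$ to $\sigma_i^*a_i^T\bar w$.

If $q\ne0$, the vector $g=Aq/\|q\|$ is standard Gaussian and independent of $A(I-qq^T/\|q\|^2)$, hence of $y$. Delete the component $\frac12(g^Tw-s\,q^T\sigma^*/\|q\|)^2$ from the second term of $\Psi_s$. The new minimizer $\tilde w(s)$ is independent of $g$, and it satisfies the location and Lipschitz bounds of Step 1, with the same proof. Using the grid, $|g^T\tilde w(s)|\le C\omega\sqrt{\log n}$ for all $i$ and $s$, with probability at least $1-C/n$. Strong convexity and $\|g\|^2\le Cm$ give
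$$|g^T(\bar w-\tilde w)|\le\frac{Cm}{n}\,\Big|g^T\bar w-s\,\frac{q^T\sigma^*}{\|q\|}\Big| .$$
Since $\|q\|\le1$ and $|q^T\sigma^*|\le2\Gamma$, we obtain $|(Aq)^T\bar w|\le C\omega(\sqrt{\log n}+\Gamma m/n)$. For large $C_0$, this proves (C).

*Step 3: the two paths coincide.* We have $\bar w(0)=w(0)$. By (B) and (C), $\sigma$ has no zero entry and equals $\sigma^*$ on $\Omega$.

Suppose that just after $s_{j-1}$ the active set is $S_j$, with signs $\sigma$, and that $|a_i^T\nu_j|\le1/8$ for $i\notin S_j$. This is true for $j=1$. For inactive $i$, the quantity $|a_i^Tw^j(s)|-s$ decreases. Hence $w^j(s)$ is stationary for $\Psi_s$, and $\bar w=w$ up to $\min\{s_j,2\bar s\}$.

Let $s_j\le\bar s$. By (B) and (C), $i_j\notin\Omega$ and $i_j$ is the only critical index at $s_j$. On $[s_j,s_j+2\omega n^{-7}]$, the path $\bar w^{i_j}$ starts at $w(s_j)$, and no other index reaches its threshold. Its slope there is thus $\nu_{j+1}$. The interval has a grid point in its interior, so (A) gives $|a_{i_j}^T\nu_{j+1}|\le1/8$. Consequently $i_j$ is inactive on the interval, and $\bar w=\bar w^{i_j}$ there. Every previously removed $i$ is also inactive, so $\bar w^i=\bar w$ and (A) gives $|a_i^T\nu_{j+1}|\le1/8$. This completes the induction.

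By (G3), at least $cc_0n\ge N$ indices are removed before $\bar s$. Finally,
$$\nu_j-\nu_{j+1}=G_j^{-1}a_{i_j}\big(\sigma_{i_j}-a_{i_j}^T\nu_{j+1}\big),$$
so $a_{\max}\|\nu_j-\nu_{j+1}\|\le Cm/n$. This gives $\Phi\le1/4$ and $|(\Pi_j\sigma)_{i_j}|\ge3/4$, hence (R3). Condition (R1) follows from $G_j\succeq nI/2$. Condition (R2) follows from (B), (C) and $\ell\le2\sqrt n\,\omega$. □

We now conclude the proof of Theorem 2. Condition (1) follows from (6), (G1) and (G2). Fix $\alpha$ small enough for Lemmas 3 and 4. Since $\ell\ge\|x\|/(4\sqrt n)$, Lemma 1(b) applies with $K=n^6$. Lemma 3, with $\delta=n^{30}\varepsilon$, gives the bound for $\tilde y$, and (7) bounds the number of rounds.

With probability at least $1-2e^{-cm}$, the matrix $A/\sqrt m$ has restricted isometry constant $\delta_{2k}<\sqrt2-1$ [15]. Under this condition, $L^1$-minimization subject to a valid bound on the measurement error recovers every $k$-sparse vector, within a constant multiple of that bound [16]. Applying it to $\tilde y$ gives $\tilde x$. □

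## 4. SECRET SENSING MATRICES

Suppose now that the observer sees every message in the network but does not know $A$. Fix the data of the other nodes. Let $T\le\infty$ be a stopping round determined by the messages. Let $p_T(x)$ be the probability that $\operatorname{sgn}\hat x_i(t)\ne\operatorname{sgn}x_i$ for some $i\in\Omega$ and some $1\le t\le T$.

**Theorem 3.** *Let $A$ be standard Gaussian and used for a single run, with $\tau=\|A\|^{-2}$ and $\eta=0$. Let $x$ and $x'$ have the same support, the same $L^1$-norm and the same $L^2$-norm. Then the laws of the messages up to round $T$ differ in total variation by at most $p_T(x)+p_T(x')$. If both signals satisfy (6) and $T=t_{2J}$ is the last round used by Algorithm 1, this bound is at most $C/n$.*

In particular, these messages cannot distinguish $x$ from a signal obtained by permuting its nonzero values or changing any of their signs, except with advantage $O(1/n)$.

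*Proof.* The pairs $(x,\operatorname{sgn}x)$ and $(x',\operatorname{sgn}x')$ have the same Gram matrix. So there is an orthogonal matrix $O$, equal to the identity outside $\Omega$, that maps the first pair to the second. The matrix $A'=AO^T$ has the same law and norm as $A$, and $A'x'=Ax$.

Run the network with $(A,x)$ and with $(A',x')$, and suppose that neither run makes a sign error on $\Omega$ before it stops. Assume that the messages agree up to round $t$ and that $\hat x'(t)=O\hat x(t)$. Then the thresholds agree and $z'(t)=Oz(t)$. Outside $\Omega$, the two updates coincide. On $\Omega$, they subtract $\lambda\operatorname{sgn}x$ and $\lambda\operatorname{sgn}x'$, respectively. Hence $\hat x'(t+1)=O\hat x(t+1)$, and the supports agree. By induction, both runs send the same messages and stop together. This proves the first claim.

For the second claim, Lemmas 1 and 4 exclude sign errors in rounds $n^{12}\le t\le t_{2J}$, with probability at least $1-C/n$. For $1\le t\le n^{12}$, the estimate $\hat x(t)$ is within $t\sqrt n\,\varepsilon$ of $B_tx$, where
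$$B_t=I-(I-\tau A^TA)^t,\qquad\tau A^TA\preceq B_t\preceq I .$$
Write $B_tx=\phi x+b$ with $b\perp x$. On the events of Lemma 4, $\phi\ge\tau\|y\|^2/\|x\|^2\ge m/(8n)$. Also $\|b\|^2\le x^TB_tx=\phi\|x\|^2$. The law of $b$ is invariant under rotations that fix $x$. Therefore, with probability at least $1-C/n$, for all these $t$,
$$\|b\|_\infty\le C\|x\|\sqrt{\phi\log n/n}\le\phi\,x_{\min}/2,$$
where the last step uses (6). Each entry of $B_tx$ in $\Omega$ thus has the correct sign and magnitude at least $\|x\|/(16n)$. This exceeds $t\sqrt n\,\varepsilon$. □

## 5. CONCLUSIONS

We have shown that exchanging only supports does not by itself keep the measurements of a DiT node private. With a known matrix and small thresholds, the removal times determine them up to sign. This holds for almost every matrix with $n\ge2m+1$ under the silent-node hypotheses of Theorem 1, and in polynomial time, without a silent node, in the Gaussian regime (6). In that regime, a secret one-time matrix reduces what the same messages disclose to the support and two norms.

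Three limitations remain. Our constants are conservative and do not certify the attack at the numerical parameters of [4]. We have not proved Theorem 1 without a silent node. Finally, the coupling in Theorem 3 applies to the whole run, but we have bounded $p_T$ only for the rounds that the attack uses.
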